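# REFUTE: Minimax-Optimal Curricula for Directed Goal Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing a sparse-reward task can approach it through a curriculum of easier goals. Diaz-Bone, Bagatella, Hübotter and Krause modeled this process as a linear bandit whose set of achievable goals expands at rate $\kappa$. They proved that their selection rule, DISCOVER, makes a target at distance $D$ achievable within $\widetilde O(Dd^2/\kappa^3)$ episodes, where $d$ is the feature dimension. We determine the optimal rate in this model. For $d\ge5$ and noise level $R\ge\kappa$, our rule REFUTE needs
$$\widetilde O\Big(\frac D\kappa+\Big(\frac{dR}{\kappa}\Big)^{\frac{2(d-2)}{d+2}}\Big)$$
episodes. We prove a lower bound that matches this up to logarithms, uniformly in $d$, whenever $R\le D$ and $D/\kappa$ exceeds a constant. The exponent is below $2$ in every dimension, so the target can be reached before values are known to accuracy $\kappa$. DISCOVER cannot attain this rate: it needs $\Omega(1/\kappa^2)$ episodes already for $d=3$.

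## 1 Introduction

In sparse-reward reinforcement learning (RL), attempting a distant target directly yields almost no learning signal. Goal-conditioned agents therefore practice on intermediate goals, and each success brings nearby goals within reach. The order of these goals decides how soon the target can be attempted.

Diaz-Bone et al. [1] gave a guarantee for this problem that does not depend on the volume of the goal space. Their proof divides the way to the target into about $D/\kappa$ stages and solves a linear bandit to accuracy $\kappa$ in each. The resulting bound is the product of a travel time $D/\kappa$ and an estimation cost $d^2/\kappa^2$. One might expect the best possible bound to be the sum of the two.

We show that **the optimal rate is smaller than this sum**, by a power of $1/\kappa$ in every fixed dimension. The reason is that the achievable set carries noiseless information. A correct value function must assign a clearly higher value to some goal that is achievable after a success. A candidate that fails this test can be discarded, however noisy the feedback is.

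Our contributions are:

1. We propose REFUTE and prove the bound above, under the assumptions on the environment used in [1].
2. We prove a matching lower bound for all selection rules.
3. We show that no sharper analysis of DISCOVER can give this rate.

## 2 Related Work

**Guarantees for goal selection.** The closest result is Theorem C.9 of [1], of which we know no later improvement. We take from [1] the model and the observation that a step along an optimal path raises the selection objective. AdaGoal [2] and SUN [3] select goals in order to explore the whole reachable space. Provable benefits of curricula for reasoning are obtained in [4], in a different model. In graph search with predictions [5], distance estimates are supplied to the agent, whereas here they must be learned.

**Bandits and elimination.** We use the confidence ellipsoids and the determinant-doubling argument of Abbasi-Yadkori et al. [6]. Action sets that grow with experience also arise in safe exploration [7]. Discarding value functions that violate the Bellman equation is an established idea [8, 9]. Our task is to bound the progress lost when the agent changes from one candidate to another.

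**Convex approximation.** The exponent in our bound comes from the approximation of convex bodies, going back to Dudley [10]. We rely on a covering theorem of Arya, da Fonseca and Mount [11]. We combine it with a price-adjustment argument of the kind used to prove the existence of market equilibria. The lower bound uses Fano's method with a mixture as reference measure, as in [12].

## 3 Problem Setting

Let $\mathcal G$ be a goal space containing the initial state $s_0$ and the target $g^\star$. The optimal goal-conditioned value defines a quasimetric $d^\star=-V^\star$, and $D=d^\star(s_0,g^\star)>0$. For a fixed $\alpha\in(0,\frac12)$, put
$$r^\star(g)=\alpha V^\star(s_0,g)+(1-\alpha)V^\star(g,g^\star).$$

In episode $t$, the agent sees the set $\mathcal G_t$ of achievable goals together with their features. It selects $g_t\in\mathcal G_t$, observes feedback, and learns whether it achieved $g_t$. A *selection rule* may use all past observations and internal randomness. We study
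$$N=\min\{t:g^\star\in\mathcal G_t\}.$$

**Informal Assumption 3.1** (from [1]; see Assumptions A.1–A.4).

1. On achievable goals, $V^\star(s_0,\cdot)$ and $V^\star(\cdot,g^\star)$ are linear in orthogonal features in $\mathbb R^d$.
2. The feedback is $r^\star(g_t)$ plus $R$-sub-Gaussian noise.
3. Optimal paths to $g^\star$ lie in $\mathcal G$.
4. A selected goal is achieved with probability at least $\alpha$. All goals within distance $(1-\alpha)\kappa$ of it then become achievable.

In the main text, $\alpha$ is treated as a constant. The appendix keeps it explicit.

## 4 REFUTE

REFUTE divides its episodes among three activities:
$$\textbf{Episodes}=\textbf{Travel}+\textbf{Estimation}+\textbf{Refutation}.$$

**Travel** costs about $D/\kappa$. **Estimation** learns the values of achievable goals only to a coarse accuracy $\rho\kappa$, at a cost of about $(dR/\rho\kappa)^2$. Many parameter vectors, or *hypotheses*, remain plausible after this. The agent follows them uphill and **refutes** those that offer no step up. We show that this adds about $\rho^{(d-2)/2}$ episodes, however long the journey is. Balancing the last two costs gives the exponent
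$$p_d=\frac{2(d-2)}{d+2}=2-\frac8{d+2}.$$

### 4.1 Switching Between Hypotheses

Plausible hypotheses can disagree by $\rho\kappa$, so one switch may undo $\rho$ steps of progress. Moreover, a refutation may remove only a tiny share of the hypotheses.

We address both problems by giving each hypothesis a *price*. The agent follows the hypothesis whose predicted value minus price is largest. We prove that prices exist under which this leader always belongs to a large cluster of hypotheses that behave alike. The agent then solves a finer problem of the same kind within the cluster. It leaves only when half of the cluster is refuted, or when another hypothesis leads by enough to pay for the switch.

### 4.2 Theoretical Guarantee

**Informal Theorem 4.1** (see Theorem A.11). *Let Informal Assumption 3.1 hold with $d\ge5$ and $R\ge\kappa$. With probability $1-\delta$, REFUTE satisfies*
$$N\le\widetilde O\Big(\frac D\kappa+\Big(\frac{dR}\kappa\Big)^{p_d}\Big).$$

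The hidden constants and powers of logarithms do not depend on $d$, and the first term carries no logarithm. For $d<5$, the bound for $d=5$ applies after padding the features with zeros. As in [1], the volume of $\mathcal G$ plays no role. In contrast to [1], the distance is no longer multiplied by the cost of learning.

## 5 Results

The table compares the bounds at a constant noise level.

| Selection rule | Bound on $N$ | Reference |
|---|---|---|
| DISCOVER | $\widetilde O(Dd^2/\kappa^3)$ | [1] |
| DISCOVER, worst case with $D=\frac12$ | $\Omega(1/\kappa^2)$ | Proposition A.14 |
| REFUTE | $\widetilde O(D/\kappa+(d/\kappa)^{p_d})$ | Theorem A.11 |
| Any rule, worst case (see Insight 1) | $\Omega(D/\kappa+(d/\kappa)^{p_d})$ | Theorem A.13 |

**Insight 1: The rate is minimax optimal.** Theorem A.13 matches Informal Theorem 4.1 whenever $D/\kappa\ge C(R/\kappa)^{4/(d+2)}$, for an absolute constant $C$. This includes the case $R\le D$ once $D/\kappa$ exceeds a constant. The hard instances have symmetric distances, and every selected goal is achieved in them.

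**Insight 2: Noise changes the rate only beyond dimension six.** Fix $D,R,d$ and let $\kappa\to0$. The optimal number of episodes is $\kappa^{-\max\{1,p_d\}}$ up to logarithms, and $p_d\le1$ exactly when $d\le6$. For $d\le5$, Theorem A.11 gives $N\le(1+o(1))D/(\alpha(1-\alpha)\kappa)$. This is the time needed to traverse a known path when each step succeeds with probability $\alpha$. At the other extreme, once $d\ge\log(R/\kappa)$, the learning cost is $d^2R^2/\kappa^2$ up to logarithms.

**Insight 3: The DISCOVER rule is suboptimal.** Its uncertainty bonus is convex in the features. It can therefore prefer two uncertain goals to a slightly better goal between them, until the bonus has shrunk to order $\kappa$. Proposition A.14 turns this into an $\Omega(1/\kappa^2)$ lower bound for every $d\ge3$.

## 6 Conclusion

We determined the number of episodes needed for directed goal selection in the linear model of [1], up to logarithms and in the range given in Insight 1.

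Our analysis keeps the idealizations of that model, including unbiased feedback about the distance to the target. We make no claim about computation, since the prices come from a fixed-point theorem. The lower bound concerns rules that see the features of achievable goals only, and it uses a large initial achievable set, as the assumptions permit. We leave open the optimal rate when the noise is too large for Insight 1, and the optimal dependence on $\alpha$ of the learning cost.

# Appendix

## A Proofs

### A.1 Notation

We write
$$\epsilon=(1-\alpha)\kappa,\qquad\gamma=(1-2\alpha)\epsilon,\qquad m=d-2,$$
so that $p_d=2m/(m+4)$. An *$m$-flat* is an affine subspace of dimension $m$, and $\|v\|_\Lambda^2=v^\top\Lambda v$. For $S,\mathcal X\subset\mathbb R^d$, define
$$\operatorname{wid}(S,\mathcal X)=\sup\{|\langle x-x',w-w'\rangle|:x,x'\in\mathcal X,\ w,w'\in S\}.$$
All constants, including those in $O(\cdot)$, are absolute. As usual, choices from infinite sets are taken to be measurable.

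### A.2 Assumptions

**Assumption A.1** (Linear values). There is a known decomposition $\mathbb R^d=U\oplus U'$ into nonzero orthogonal subspaces. There are features $\phi(g)\in U$, $\varphi(g)\in U'$ and unknown $\theta\in U$, $\theta'\in U'$ of norm at most $1$ such that every achievable $g$ satisfies
$$V^\star(s_0,g)=\langle\phi(g),\theta\rangle,\qquad V^\star(g,g^\star)=\langle\varphi(g),\theta'\rangle.$$
The vector $x(g)=\phi(g)+\varphi(g)$ has norm at most $X$.

**Assumption A.2** (Feedback). The agent observes $y_t=r^\star(g_t)+\varepsilon_t$, where $\varepsilon_t$ is $R$-sub-Gaussian given the past and $g_t$.

**Assumption A.3** (Optimal paths). For every $g\in\mathcal G$ and $s\in[0,d^\star(g,g^\star)]$, some $g'\in\mathcal G$ satisfies $d^\star(g,g')=s$ and $d^\star(g',g^\star)=d^\star(g,g^\star)-s$.

**Assumption A.4** (Achievability). We have $s_0\in\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$. Given the past and $g_t$, the goal $g_t$ is achieved with probability at least $\alpha$. If it is, then $\mathcal G_{t+1}\supseteq\{g:d^\star(g_t,g)\le\epsilon\}$.

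The feature bound and the nesting of the sets $\mathcal G_t$ are used implicitly in [1]. The formal assumption there grants expansion around every *selected* goal. Our upper bound needs it only around achieved goals, and our hard instances satisfy both versions.

By orthogonality, $r^\star(g)=\langle x(g),\vartheta\rangle$ on achievable goals, where $\vartheta=\alpha\theta+(1-\alpha)\theta'$ and $\|\vartheta\|\le1$.

### A.3 Proof of Informal Theorem 4.1

We use two published results.

**Proposition A.5** ([6, Theorem 2]). *Let $z_i\in\mathbb R^d$ be predictable, and let $y_i-\langle z_i,\vartheta\rangle$ be conditionally $1$-sub-Gaussian, with $\|\vartheta\|\le1$. Put $\Lambda=I+\sum_iz_iz_i^\top$ and $\hat\vartheta=\Lambda^{-1}\sum_iy_iz_i$. With probability at least $1-\delta$, for all sample sizes simultaneously,*
$$\|\hat\vartheta-\vartheta\|_\Lambda\le1+\sqrt{\log\det\Lambda+2\log(1/\delta)}.$$

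**Proposition A.6** ([11], with expansion factor $65$). *There is a constant $C_0\ge1$ with the following property. Let $n\ge2$ and $\eta\in(0,1]$, and let $K\subset\mathbb R^n$ be a convex body with centroid $o$. Then $K$ is covered by at most $C_0^n\eta^{-(n-1)/2}$ centrally symmetric convex bodies, each of which, when dilated by the factor $65$ about its own center, lies in $o+(1+\eta)(K-o)$.*

Throughout this subsection $d\ge5$, so $m\ge3$. Fix $\zeta\in(0,1]$. We divide all distances, features and feedback by $\zeta\gamma/18$, which leaves $\theta$ and $\theta'$ unchanged. In these units,
$$\gamma=18/\zeta,\qquad\gamma_0:=\gamma-9\ge9,\qquad\gamma/\gamma_0\le1+\zeta.$$

Call $w\in\mathbb R^d$ *valid* if $w=a\theta+b\theta'$ with $a\ge0$ and $b-a\ge1-2\alpha$. In particular, $\vartheta$ is valid. The first lemma extends Lemma C.7 of [1] to all valid vectors.

**Lemma A.7.** *Suppose $g$ is achieved in episode $t$ and $g^\star\notin\mathcal G_{t+1}$. Then some $g'\in\mathcal G_{t+1}$ satisfies $\langle x(g')-x(g),w\rangle\ge\gamma$ for every valid $w$. Moreover, every goal $g$ satisfies $r^\star(g)-r^\star(s_0)\le(1-2\alpha)D$.*

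*Proof.* By Assumption A.4, $d^\star(g,g^\star)>\epsilon$. Take $g'$ from Assumption A.3 with $s=\epsilon$. It lies in $\mathcal G_{t+1}$. Passing from $g$ to $g'$ raises $V^\star(\cdot,g^\star)$ by $\epsilon$ and lowers $V^\star(s_0,\cdot)$ by at most $\epsilon$. The inner product is thus at least $(b-a)\epsilon\ge\gamma$.

For the last claim, $r^\star(g)\le-\alpha(d^\star(s_0,g)+d^\star(g,g^\star))\le-\alpha D$, while $r^\star(s_0)=-(1-\alpha)D$. ∎

The valid vectors have two free coefficients. This lets us remove two dimensions from the search.

**Lemma A.8** (Hypothesis sets). *Let $\Lambda\succ0$, $\beta>0$, $\rho\ge4$, $\hat\vartheta\in\mathbb R^d$ and*
$$\mathcal X=\{x:8\beta\|x\|_{\Lambda^{-1}}\le\rho\}.\tag{1}$$
*From these data one can construct at most $25^d$ sets, each consisting of at most $(1+\rho)^m$ points $w$ of an $m$-flat with $\|w-\hat\vartheta\|_\Lambda\le2\beta$, such that the following holds. If $\|\vartheta-\hat\vartheta\|_\Lambda\le\beta$, then some point $w$ of these sets and some valid $w^\circ$ satisfy*
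$$|\langle x'-x,w-w^\circ\rangle|\le1\quad\text{for all }x,x'\in\mathcal X.\tag{2}$$
*For $\rho=4$, we may and do take the single set $\{\hat\vartheta\}$.*

*Proof.* We have $\|x'-x\|_{\Lambda^{-1}}\le\rho/(4\beta)$ on $\mathcal X$. Hence (2) follows from $\|w-w^\circ\|_\Lambda\le4\beta/\rho$. Taking $w^\circ=\vartheta$ settles the case $\rho=4$.

In general, let $\mathcal U$ be a $\frac12$-net of the unit sphere with $|\mathcal U|\le5^d$, and put
$$\Pi=\{w:\langle u,\Lambda^{1/2}(w-\hat\vartheta)\rangle\le\beta\text{ for all }u\in\mathcal U\}.$$
This polytope lies between the $\Lambda$-balls of radii $\beta$ and $2\beta$ about $\hat\vartheta$. List its defining hyperplanes, together with $u_0^\perp$ for one nonzero $u_0\in U$. Any two of them with independent normals meet in an $m$-flat, and there are at most $25^d$ pairs. In the intersection of each such flat with $\Pi$, take a maximal set that is $(4\beta/\rho)$-separated in $\|\cdot\|_\Lambda$. By volume comparison it has at most $(1+\rho)^m$ points.

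It remains to find a valid point of $\Pi$ on one of the flats. The polyhedron
$$\{(a,b):a\ge0,\ a\theta+b\theta'\in\Pi\}$$
contains $(\alpha,1-\alpha)$. The coordinate $b$ is bounded on it, because $\theta\perp\theta'$ and $D>0$ forces $\theta'\ne0$. Thus $b-a$ attains its maximum at a vertex, and the corresponding $w^\circ=a\theta+b\theta'$ is valid.

Two constraints with independent gradients in $(a,b)$ are active at this vertex. If both come from $\Pi$, their normals are independent and we are done. Otherwise one is $a=0$, so $w^\circ\in u_0^\perp$. The normal of the other is then not orthogonal to $\theta'$, and is therefore independent of $u_0$. ∎

Next, consider a finite set $S$ with prices $\psi:S\to\mathbb R$. For $x\in\mathbb R^d$ and $w\in S$, define
$$F(x)=\max_{v\in S}\{\langle x,v\rangle-\psi(v)\},\qquad\operatorname{gap}(x,w)=F(x)-\langle x,w\rangle+\psi(w)\ge0.$$
Given $\mathcal X$ and $k>0$, define the *cluster* $T(w)$ by
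$$\Delta(w,v)=\sup_{x\in\mathcal X}\frac{|\operatorname{gap}(x,v)-\operatorname{gap}(x,w)|}{k+\operatorname{gap}(x,w)},\qquad T(w)=\{v\in S:\Delta(w,v)\le\tfrac1{16}\}.$$

**Lemma A.9** (Balanced prices). *Let $S$ be a nonempty finite subset of an $m$-flat, and let $\mathcal X$ be nonempty and bounded. Suppose $\operatorname{wid}(S,\mathcal X)\le\rho$ and $0<k\le\rho$. Put $C_1=40C_0^4$. There are prices such that*
$$|T(w)|\ge\tau:=|S|\,(C_1\rho/k)^{-m/2}$$
*whenever $\operatorname{gap}(x,w)=0$ for some $x\in\mathcal X$.*

*Proof.* Fix $x_0\in\mathcal X$ and consider prices $\psi(w)=\langle x_0,w\rangle+\pi_w$ with $\pi\in[0,2\rho]^S$. For $x\in\mathcal X$,
$$\operatorname{gap}(x,w)=\max_{v\in S}\{\langle x-x_0,v-w\rangle+\pi_w-\pi_v\}\le3\rho.\tag{3}$$
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac1{32}]$ and to $0$ on $[\frac1{16},\infty)$. Put
$$\mu_\pi(w)=\sum_{v\in S}\chi(\Delta(w,v))\le|T(w)|.$$
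The gaps are bounded and Lipschitz in $\pi$, uniformly over $x\in\mathcal X$. Hence $\mu_\pi(w)$ is continuous in $\pi$.

*For every $\pi$, some $w$ has $\mu_\pi(w)\ge2\tau$.* Let $A$ be the flat containing $S$, and lift $w$ to $(w,\psi(w))\in A\times\mathbb R$. For $x\in\mathcal X$, the affine function
$$\ell_x(w,s)=k+F(x)-\langle x,w\rangle+s$$
equals $k+\operatorname{gap}(x,w)\in[k,4\rho]$ at the lift of $w$. Let $K$ be a small closed neighborhood, in $A\times\mathbb R$, of the convex hull of the lifts. Since $\mathcal X$ is bounded, we can ensure $k/2\le\ell_x\le5\rho$ on $K$ for all $x\in\mathcal X$.

Apply Proposition A.6 with $n=m+1$ and $\eta=k/(10\rho)$. On $o+(1+\eta)(K-o)$ we have $\ell_x\ge k/2-5\eta\rho=0$. Thus, on a covering body with center $z$, the function $\ell_x$ differs from $\ell_x(z)$ by at most $\ell_x(z)/65$. If the lifts of $w$ and $v$ lie in the same body, it follows that $\Delta(w,v)\le2/64$. The number of bodies is at most
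$$C_0^{m+1}(10\rho/k)^{m/2}\le\tfrac12(C_1\rho/k)^{m/2}.$$
So one body contains at least $2\tau$ lifts, which proves the claim.

*Choice of $\pi$.* Consider the continuous self-map of $[0,2\rho]^S$ that replaces each $\pi_w$ by $\pi_w+\tau-\mu_\pi(w)$, clipped to $[0,2\rho]$. By Brouwer's theorem it has a fixed point. At this point, $\mu_\pi(w)>\tau$ implies $\pi_w=0$, and $\mu_\pi(w)<\tau$ implies $\pi_w=2\rho$.

By the claim, some $v$ has $\pi_v=0$. If $\mu_\pi(w)<\tau$, then (3) gives $\operatorname{gap}(x,w)\ge-\rho+2\rho>0$ on all of $\mathcal X$. Hence a zero gap implies $|T(w)|\ge\mu_\pi(w)\ge\tau$. ∎

We now identify goals with their features. The agent keeps a *current goal* $x$. To *play* $x$ is to select it until it is achieved. After a play, a hypothesis $w$ is *refuted* if no achievable $x'$ satisfies $\langle x'-x,w\rangle\ge\gamma-1$. A hypothesis is *alive* until it is first refuted.

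> **Algorithm 1: Climb$(S,\mathcal X,\rho)$**
>
> While $x\in\mathcal X$ and more than half of $S$ is alive:
>
> - **If $\rho\le8$:** Play $x$ and record refutations. If some $w\in S$ is still alive, *move* $x$ to an achievable $x'$ with $\langle x'-x,w\rangle\ge\gamma-1$.
> - **If $\rho>8$:** Run one *phase*. Let $S'$ be the alive part of $S$, and put $\rho'=\rho^{2/3}$ and $k=2\rho'$. Take prices from Lemma A.9 for $(S',\mathcal X,\rho,k)$. Keeping $S'$ and the prices fixed, repeat
>   1. choose $w\in S'$ with $\operatorname{gap}(x,w)=0$;
>   2. call Climb$(T(w),\mathcal X_w,\rho')$, where $\mathcal X_w=\{x'\in\mathcal X:\operatorname{gap}(x',w)\le k\}$;
>
>   until $x\notin\mathcal X$ or at most half of $T(w)$ is alive.

For $\rho>8$ we have $\rho'>4$ and $k<\rho$. A call that starts in $\mathcal X$ with more than half of its set alive makes a play, by induction on the recursion depth. Any other subcall ends its phase. So the procedure cannot loop without playing.

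We also allow a call to be *interrupted* during a play, before refutations are recorded. That play does not count as completed.

Define $c$ by $(3/2)^c=5C_1$, and put
$$B(\rho)=\big(\rho\,(\log_2\rho)^c\big)^{m/2}.$$

**Lemma A.10** (Improvement lemma). *Let $\rho\ge4$, let $S$ be a nonempty finite subset of an $m$-flat, and let $\mathcal X$ be bounded with $\operatorname{wid}(S,\mathcal X)\le\rho$. Suppose Climb$(S,\mathcal X,\rho)$ starts at $x_{\rm in}\in\mathcal X$ and ends or is interrupted at $x_{\rm out}$. Let $n$ be its number of completed plays, and let $q|S|$ be the number of elements of $S$ that cease to be alive during the call. Then some $w\in S$ satisfies*
$$\langle x_{\rm out}-x_{\rm in},w\rangle\ge\gamma_0\big(n-qB(\rho)\big)-\rho.\tag{4}$$

*Proof.* We use induction on the recursion depth. The claim is trivial if the while loop is never entered.

*Base case: $\rho\le8$.* Each completed play is followed by a move, unless it leaves no element of $S$ alive. In that case it is the last play and $q>\frac12$. Hence there are at least $n-2q\ge n-qB(\rho)$ moves. If there are none, (4) follows.

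Otherwise, let $w$ be the hypothesis used in the last move. That move gains at least $\gamma-1$ under $w$. Every earlier move has both endpoints in $\mathcal X$, so it gains at least $\gamma-1-\rho\ge\gamma_0$ under $w$. Summing gives (4).

*One subcall.* Now let $\rho>8$. For $x\in\mathcal X_w$ and $v\in T(w)$, we have $|\operatorname{gap}(x,v)-\operatorname{gap}(x,w)|\le k/8$. The identity
$$\langle x-x',v-v'\rangle=\operatorname{gap}(x,v')-\operatorname{gap}(x,v)+\operatorname{gap}(x',v)-\operatorname{gap}(x',v')$$
then gives $\operatorname{wid}(T(w),\mathcal X_w)\le k/2=\rho'$. So the induction hypothesis applies to each subcall.

Suppose subcall $i$ uses $T(w)$, leads from $x$ to $x'$, and has parameters $n_i,q_i$. Let $v\in T(w)$ be the hypothesis provided by (4). Then
$$\begin{aligned}F(x')-F(x)&=\langle x'-x,v\rangle+\operatorname{gap}(x',v)-\operatorname{gap}(x,v)\\&\ge\gamma_0\big(n_i-q_iB(\rho')\big)-\tfrac9{16}k+\operatorname{gap}(x',v),\end{aligned}\tag{5}$$
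because $\rho'=k/2$ and $\operatorname{gap}(x,v)\le k/16$.

If the subcall is not the last of its phase, it ended with $x'\in\mathcal X\setminus\mathcal X_w$. Then $\operatorname{gap}(x',w)>k$, and
$$\operatorname{gap}(x',v)\ge\tfrac{15}{16}\operatorname{gap}(x',w)-\tfrac1{16}k\ge\tfrac78k.$$
In this case the last two terms of (5) have a positive sum. For the last subcall of a phase, their sum is at least $-\rho$.

*One phase.* Summing (5) over a phase shows that $F$ increases by at least
$$\gamma_0\sum_i\big(n_i-q_iB(\rho')\big)-\rho.$$
Take a hypothesis attaining the maximum in $F$ at the end of the phase. Its inner product with the displacement of the phase is at least the increase of $F$.

*All phases.* Let $w$ be this hypothesis for the last phase, and let $J$ be the number of earlier phases. Each earlier phase has both endpoints in $\mathcal X$, so replacing its hypothesis by $w$ costs at most $\rho$. Therefore
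$$\langle x_{\rm out}-x_{\rm in},w\rangle\ge\gamma_0\Big(n-B(\rho')\sum_iq_i\Big)-\rho-2J\rho,\tag{6}$$
where the sum now runs over the subcalls of all phases.

Put $M=(C_1\rho^{1/3})^{m/2}$. By Lemma A.9, each cluster used has at least $|S|/(2M)$ elements. A hypothesis ceases to be alive only once, so $\sum_iq_i\le2Mq$. Each of the $J$ earlier phases refutes at least half of a cluster that was entirely alive when the phase began. Hence $J\le4Mq$.

Since $m\ge3$, we have $\rho=(\rho')^{3/2}\le B(\rho')$. The right side of (6) is thus at least $\gamma_0(n-10MB(\rho')q)-\rho$. Finally, by the choice of $c$,
$$MB(\rho')=\big(C_1(2/3)^c\big)^{m/2}B(\rho)=5^{-m/2}B(\rho)\le B(\rho)/10.\qquad∎$$

We can now state the full selection rule. Its parameters $\beta$ and $\rho$ are set in the proof below, and do not depend on $D$.

> **Algorithm 2: REFUTE**
>
> Start with $x=x(s_0)$ and an empty regression sample. Let $\Lambda,\hat\vartheta$ be as in Proposition A.5, and let $\mathcal X$ be given by (1) for the current $\Lambda$. Put $s=8\beta/\rho$ and $n_0=1+\lfloor s^2R^2\rfloor$. Repeat the following *epoch*, stopping as soon as $g^\star$ is achievable.
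>
> 1. While some achievable $x'$ lies outside $\mathcal X$, select it for a *batch* of $n_0$ episodes. Add $(sx',s\bar y)$ to the sample, where $\bar y$ is the mean feedback.
> 2. Build the sets of Lemma A.8 and declare all their points alive. While one of them has a nonempty alive part $S$, call Climb$(S,\mathcal X,\rho)$. If a play ends with an achievable goal outside $\mathcal X$, interrupt and begin the next epoch.
>
> If no hypothesis remains alive, act arbitrarily from then on.

**Theorem A.11.** *Let Assumptions A.1–A.4 hold with $d\ge5$ and $\alpha\in(0,\frac12)$. Fix $\delta\in(0,1)$ and $\zeta\in(0,1]$, and put*
$$\iota=\log\Big(\frac d{\zeta\delta}\Big(1+\frac{X+R}\gamma\Big)\Big).$$
*There is an absolute constant $C$ such that, with probability at least $1-\delta$, REFUTE satisfies*
$$N\le\frac{(1+3\zeta)D}{\alpha(1-\alpha)\kappa}+\frac{C\iota^C}{\alpha\zeta^2}\left[d+\Big(\frac{dR}{(1-2\alpha)(1-\alpha)\kappa}\Big)^{\frac{2(d-2)}{d+2}}\right].$$

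*Proof.* The statement is invariant under our change of units.

*Estimation.* Set $\beta=C_2\sqrt{d\iota}$. A batch at $x'$ is started only if $\|sx'\|_{\Lambda^{-1}}>1$, so it at least doubles $\det\Lambda$. Also $\|sx'\|\le2\beta X$. After $E$ batches,
$$2^E\le\det\Lambda\le(1+4E\beta^2X^2/d)^d.$$
Thus both $E$ and $\log\det\Lambda$ are $O(d\log(2+\beta X))=O(d(\iota+\log C_2))$.

The noise in $s\bar y$ is conditionally sub-Gaussian with parameter $sR/\sqrt{n_0}\le1$. For a sufficiently large constant $C_2$, Proposition A.5 therefore shows that $\|\hat\vartheta-\vartheta\|_\Lambda\le\beta$ throughout the run, with probability at least $1-\delta/2$. We work on this event. There are $O(d\iota)$ batches, and hence $O(d\iota)$ epochs.

*Plays.* After each completed play, all achievable goals lie in $\mathcal X$. By Lemma A.7 and (2), one hypothesis is then never refuted during the epoch, so the rule never runs out of hypotheses. The current goal also stays in $\mathcal X$. Hence each uninterrupted call in step 2 at least halves the alive part of its set. An epoch contains at most $25^d(1+m\log_2(1+\rho))$ such calls, including an interrupted one.

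For each call, $\operatorname{wid}(S\cup\{\vartheta\},\mathcal X)\le4\beta\cdot\rho/(4\beta)=\rho$. We apply Lemma A.10 and replace its $w$ by $\vartheta$ at a further cost of $\rho$. Since $\gamma_0\ge9$, this gives
$$n\le\frac{\langle x_{\rm out}-x_{\rm in},\vartheta\rangle}{\gamma_0}+qB(\rho)+\frac\rho4.$$
The current goal changes only inside these calls, so the first terms telescope over the entire run. By Lemma A.7, their sum is at most $(1-2\alpha)D/\gamma_0\le(1+\zeta)D/\epsilon$. Counting one interrupted play per epoch, the number of plays begun by any time is at most
$$\bar n=(1+\zeta)D/\epsilon+O(d\iota)\,H.\tag{7}$$

Here we may take $H=2$ if $\rho=4$, since an epoch then has one call and $q=0$. If $\rho>4$, we may take
$$H=1+2B(\rho)\,25^d\big(1+m\log_2(1+\rho)\big)\le\big(\rho\,(\log_2\rho)^{c'}\big)^{m/2}$$
for an absolute constant $c'$, because $\log_2\rho\ge2$ and $d\le2m$.

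*Choice of $\rho$.* Put
$$Z=4+dR^2,\qquad\rho=\max\big\{4,\ Z^{2/(m+4)}(\log_2Z)^{-c'}\big\}.$$
Then $\log Z=O(\iota)$ and $\rho\le Z$. In both cases,
$$H\le2Z^{m/(m+4)},\qquad n_0\le1+O(\iota Z/\rho^2)=O\big(\iota^{1+2c'}Z^{m/(m+4)}\big).$$
Moreover,
$$dZ^{m/(m+4)}\le4d+d^{4/(d+2)}(dR)^{p_d}=O\big(d+(dR)^{p_d}\big).$$
In our units $R=18R/(\zeta\gamma)$. Thus the number of batch episodes and the second term of (7) are both
$$O\big(\iota^{2+2c'}\zeta^{-2}\big(d+(dR/\gamma)^{p_d}\big)\big).$$

*Episodes.* Each play contains at most one success. Apply Lemma A.12 with $n=\bar n+1$ to the episodes spent in plays, padding the sequence with successes if the run stops. Except with probability $\delta/2$, their number is at most
$$1+\alpha^{-1}\max\{(1+\zeta)(\bar n+1),\ 8\zeta^{-2}\log(2/\delta)\}.$$
Adding the batch episodes and using $(1+\zeta)^2\le1+3\zeta$ completes the proof. ∎

It remains to record the concentration bound used in the last step.

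**Lemma A.12.** *Suppose each trial in a sequence succeeds with conditional probability at least $\alpha$. If $\alpha t\ge\max\{(1+\zeta)n,8\zeta^{-2}\log(2/\delta)\}$, then with probability at least $1-\delta/2$ the first $t$ trials contain at least $n$ successes.*

*Proof.* The number of successes stochastically dominates $\mathrm{Bin}(t,\alpha)$, and $n\le(1-\zeta/2)\alpha t$. The Chernoff bound gives failure probability at most $\exp(-\zeta^2\alpha t/8)$. ∎

**Unknown expansion rate.** REFUTE takes $\kappa$ as an input. If $\kappa\le X$ is unknown, interleave copies with guesses $\kappa_j=2^{-j}X$, giving copy $j\ge1$ a share of episodes proportional to $j^{-2}$. Other copies can only enlarge the achievable set, so every copy with $\kappa_j\le\kappa$ faces an instance satisfying Assumptions A.1–A.4. The bound grows by a factor $O(\log^2(2X/\kappa))$.

### A.4 Proof of the Lower Bound for All Rules

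We return to the original units.

**Theorem A.13.** *Let $d\ge3$, $\alpha\in(0,\frac12)$ and $\bar D,\kappa,R>0$, and put $c_0=e^{-20}/64$. For every selection rule, there is an instance satisfying Assumptions A.1–A.4, with $\frac{\sqrt3}2\bar D\le D\le\bar D$ and $X=2\bar D$, on which with probability at least $\frac12$,*
$$N\ge\max\left\{\frac{\bar D}{3\epsilon},\ \min\Big\{\Big(\frac{c_0dR}\epsilon\Big)^{p_d},\Big(\frac{c_0\bar D}\epsilon\Big)^{(d-2)/2}\Big\}\right\}.$$

The minimum is attained by its first term exactly when $c_0\bar D/\epsilon\ge(c_0dR/\epsilon)^{4/(d+2)}$. Since $d^{4/(d+2)}$ is bounded, this yields the condition in Insight 1.

*Proof.* Let $T$ be the integer part of the minimum, and put $n=m+1$. Assume $T\ge1$. If $T=0$, the construction below with $W=\{e_1\}$ gives the distance term, which is all that is needed. Set
$$\rho=16e^{20}\epsilon T^{2/m},\qquad b=\sqrt{\rho/\bar D},\qquad\ell=\bar D/2.$$
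The choice of $c_0$ ensures $b\le\frac12$ and $T\rho^2\le n^2R^2$.

Take a maximal $4\sqrt{\epsilon/\bar D}$-separated subset of the ball of radius $b$ in $\mathbb R^m$. Lift each of its points $\omega$ to the unit vector $(\sqrt{1-\|\omega\|^2},\omega)\in\mathbb R^n$, and call the resulting set $W$. By volume comparison,
$$|W|\ge\big(\rho/(16\epsilon)\big)^{m/2}=e^{10m}T.$$

*The instances.* Goals are pairs $g=(f,z)\in\mathbb R\times\mathbb R^n$. Let $P$ be the convex hull of $s_0=0$ and the points $h_v=(\ell,\ell v)$ for $v\in W$. In instance $w\in W$, put
$$D=\bar Dw_1,\qquad g^\star=(D,\bar De_1),\qquad\mathcal G=P\cup[h_w,g^\star],\qquad u(g)=\langle z,w\rangle.$$
On $P$ we have $|u|\le\|z\|\le f\le\ell$. On the segment we have $u=f$. Let $d^\star$ be induced by the norm
$$\|(f,z)\|_w=\max\{|f|,\ |\langle z,w\rangle|,\ \eta\|z\|\}.$$
For sufficiently small $\eta\in(0,1]$,
$$\|g^\star-h_w\|_w=D-\ell,\qquad\|h_w-g\|_w=\ell-u(g)\quad(g\in P).$$
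Indeed, every vertex $g\ne h_w$ has $\ell-u(g)>0$ and $0\le\ell-f\le\ell-u(g)$. So the second identity holds at the finitely many vertices once $\eta$ is small. Convexity extends "$\le$" to $P$, and "$\ge$" holds by definition of the norm.

For $g\in P$, the path $g\to h_w\to g^\star$ thus has length $D-u(g)$. It is a shortest path because $u$ is $1$-Lipschitz. This gives Assumption A.3, as well as $d^\star(g,g^\star)=D-u(g)$ and $d^\star(s_0,g)=f$ on all of $\mathcal G$. Assumption A.1 holds in dimension $n+1=d$ with
$$\phi(g)=(f,0),\quad\theta=(-1,0),\quad\varphi(g)=(0,z-\bar De_1),\quad\theta'=(0,w).$$
Let the noise be $\mathcal N(0,R^2)$, and let every selected goal be achieved. Set $\mathcal G_1=P$ and
$$\mathcal G_{t+1}=\mathcal G_t\cup\{g\in\mathcal G:u(g)\le u(g_t)+\epsilon\}.$$
This satisfies Assumption A.4, and it forces $N\ge(D-\ell)/\epsilon\ge\bar D/(3\epsilon)$.

*The hidden exit.* The achievable set remains $P$ until the agent selects a goal in
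$$P_w=\{(f,z)\in P:\langle z,w\rangle>\ell-\epsilon\}.$$
Such a goal satisfies $\|z-\ell w\|^2<\bar D\epsilon$. By the separation of $W$, the sets $P_w$ are pairwise disjoint.

On $P$, the features do not depend on $w$, and
$$r^\star(g)=-\alpha f+(1-\alpha)(z_1-\bar D)+\langle a(g),\xi_w\rangle,\tag{8}$$
where
$$a(g)=(1-\alpha)\big(b^2(z_1-\bar D),\ bz_{2:n}\big),\qquad\xi_w=\big((w_1-1)/b^2,\ w_{2:n}/b\big).$$
We have $\|\xi_w\|^2\le2$. Since $0\le z_1\le\ell$ and $\|z_{2:n}\|\le\ell b$, we also have $\|a(g)\|^2\le2\rho^2$.

For $\xi\in\mathbb R^n$, let $\mathbb P_\xi$ be the law of $T$ episodes in which the rule is always shown $P$ and the mean feedback is (8) with $\xi$ in place of $\xi_w$. Let $A_w$ be the event that it selects a goal in $P_w$. This experiment agrees with instance $w$ until $A_w$ occurs. Hence, in instance $w$, the probability of $N\le T$ is at most $\mathbb P_{\xi_w}(A_w)$.

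*The information bound.* Let $\mathbb Q$ be the mixture of $\mathbb P_{\xi'}$ over $\xi'\sim\nu_0=\mathcal N(0,I/n)$. Fix $\xi=\xi_w$ and put $\nu=\mathcal N(\xi,I/n)$. Changing measure from $\nu_0$ to $\nu$ and applying Jensen's inequality gives
$$\begin{aligned}\mathrm{KL}(\mathbb P_\xi\|\mathbb Q)&\le\mathrm{KL}(\nu\|\nu_0)+\mathbb E_{\xi'\sim\nu}\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi'})\\&=\frac n2\|\xi\|^2+\frac1{2nR^2}\,\mathbb E_\xi\sum_{t\le T}\|a(g_t)\|^2\le n+\frac{T\rho^2}{nR^2}\le4m.\end{aligned}$$

Let $\bar p$ and $\bar q$ be the averages over $w\in W$ of $\mathbb P_{\xi_w}(A_w)$ and $\mathbb Q(A_w)$. At most $T$ of the events $A_w$ occur in one run, so $\bar q\le T/|W|\le e^{-10m}$. Data processing and convexity of relative entropy give
$$10m\,\bar p-\log2\le4m.$$
Thus $\bar p<\frac12$, and some instance has $N\ge T+1$ with probability at least $\frac12$. ∎

### A.5 Proof of the Lower Bound for DISCOVER

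In the analysis of [1], DISCOVER selects a maximizer over $\mathcal G_t$ of
$$\alpha\big[V_t(s_0,g)+\beta_t\sigma_t(s_0,g)\big]+(1-\alpha)\big[V_t(g,g^\star)+\beta_t\sigma_t(g,g^\star)\big],\qquad\beta_t\ge1.$$
Here $V_t(\cdot,g^\star)$ is the ridge regression of the feedback on $\varphi$, with parameter $\lambda>0$, over a window of past episodes. The width is $\sigma_t(g,g^\star)=\|\varphi(g)\|_{(\lambda I+\sum_s\varphi(g_s)\varphi(g_s)^\top)^{-1}}$. The first bracket is defined in the same way from $\phi$.

**Proposition A.14.** *Let $d\ge3$ and $\epsilon\le\frac18$. There is an instance satisfying Assumptions A.1–A.4 for every $R$, with $D=\frac12$ and $X=2$, on which DISCOVER has $N\ge1/(64\epsilon^2)-\lambda$, for any windows and any $\beta_t\ge1$.*

*Proof.* Let $\mathcal G$ be a metric tree with center $o$ and three legs. Two legs have length $2\epsilon$ and end at $s_0$ and $s_1$. The third has length $\frac12-2\epsilon$ and ends at $g^\star$. Put $\phi(g)=d^\star(s_0,g)e_3$. Let $\varphi$ be affine on each leg, with
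$$\varphi(s_0)=e_1,\quad\varphi(s_1)=e_2,\quad\varphi(o)=(\tfrac12-2\epsilon)(e_1+e_2),\quad\varphi(g^\star)=0.$$
The values are linear with $\theta=-e_3$ and $\theta'=-(e_1+e_2)/2$. Let the feedback be noiseless and let every selected goal be achieved. Let $\mathcal G_1$ consist of the two short legs, and expand it only as Assumption A.4 requires.

Suppose that only $s_0$ and $s_1$ were selected before episode $t$. Then $\mathcal G_t=\mathcal G_1$, and the design matrix of $\varphi$ is diagonal. Write
$$\mu_i=V_t(s_i,g^\star)\in[-\tfrac12,0],\qquad\sigma_i=\sigma_t(s_i,g^\star)\ge(\lambda+t)^{-1/2}.$$
The first bracket of the score is proportional to $d^\star(s_0,g)$, so its value at $o$ is the average of its values at $s_0$ and $s_1$. For the second bracket, this average exceeds the value at $o$ by at least
$$2\epsilon(\mu_0+\mu_1)+\frac{\beta_t}2\Big(\sigma_0+\sigma_1-\sqrt{\sigma_0^2+\sigma_1^2}\Big)\ge-2\epsilon+\frac1{4\sqrt{\lambda+t}}.$$
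This is positive while $\lambda+t<1/(64\epsilon^2)$. The score is convex along each leg, so its maximizers over $\mathcal G_1$ then lie in $\{s_0,s_1\}$. By induction, the achievable set does not grow during these episodes. ∎
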